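# Large $B$-Values Can Trap Distributed Learning Dynamics at Low Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $B$-Matching Proposals dynamics of Hamed and Shamma reach the core of a bipartite $B$-matching problem with probability one, and their simulations suggest that larger $B$-values improve the welfare obtained on the way. We ask what fraction of the optimal welfare the dynamics secure before they converge, and how it depends on the $B$-values. We show that no positive fraction is guaranteed in polynomial time. Our first market has $n$ nodes per side. One node has $B$-value $\beta\le cn$, for an absolute constant $c>0$, and all others have $B$-value one. From the over-aspiration start, and on every sufficiently fine grid, the expected time-averaged welfare is a $\Theta(1/\beta)$ fraction of the optimum over all horizons from order $n$ to $e^{cn}$. The fraction can thus be $\Theta(1/n)$, although the initial aspirations already form a core allocation and every greedy matching is optimal. Our second market is built for a given $\beta$ and a given horizon $H$, and uses the unit grid. From every start in which no aspiration exceeds its node's largest weight, the best welfare seen in $H$ iterations is in expectation an $O(\log H/\beta)$ fraction of the optimum.

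## I. INTRODUCTION

Many assignment problems in multi-agent systems allow an agent to have several partners. A robot can serve several tasks, and a firm can hire several workers. The bipartite $B$-matching model gives each node a capacity, called its $B$-value. Hamed and Shamma [1] introduced the $B$-Matching Proposals dynamics for this model. A node keeps one aspiration for each unit of capacity and proposes to random nodes of the other class. It takes the surplus when a proposal succeeds and lowers an unfilled aspiration when a proposal fails. The dynamics converge with probability one to a core solution, and hence to a matching of maximum weight.

A system runs for a limited time, so the welfare produced before convergence matters. The experiments in [1] track this quantity and find, on random instances, that larger $B$-values improve it. A plausible explanation is that a node with many partners loses little when a few of its matches are in flux. We ask whether this is a property of the dynamics. What fraction of the optimal welfare do they secure within a reasonable horizon, and how does that fraction depend on the $B$-values?

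We show that in the worst case the fraction tends to zero as the largest $B$-value $\beta$ grows. All our markets have $n$ nodes on each side, so the two members of a pair are equally likely to be the proposer.

- **Theorem 1** treats a many-to-one market with a single large node, whose $B$-value $\beta$ can be as large as a constant times $n$. The run begins at the over-aspiration start of [1], on any grid of width at most $n^{-2}$. Over all horizons from linear to exponential in $n$, the expected average welfare is $\Theta(1)$, while the optimum is $\Theta(\beta)$.
- **Theorem 2** shows that the problem is not tied to that start. For each $\beta$ and horizon $H$ it gives a market with $n=O(\beta^2)$ and positive integer weights within a factor of four of each other. On the unit grid, the expected best welfare up to time $H$ is an $O(\log H/\beta)$ fraction of the optimum. This holds for all initial aspirations bounded by the nodes' largest weights, including the zero vector.

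The cause is the same in both markets. A group of small nodes can keep rematching for an exponential time, and this repeatedly takes partners away from a large node. The large node could keep its partners by leaving them a larger share. However, it concedes on only one copy at a time, and its successful proposals take the concessions back.

The absorbing states in [1] correspond to the pairwise stable outcomes of Sotomayor's multiple partners game [2], and the dynamics belong to the family of aspiration rules in [3], [4]. For unit capacities, polynomial convergence is known for other rules [5], [6]. Leshno and Pradelski [7] proved exponential lower bounds for memoryless dynamics, and Ackermann et al. [8] did so for random response dynamics without transfers. Those bounds concern the time to stability, and slow convergence alone does not imply low welfare. For example, annealing can need exponential time to find a maximum matching, yet finds a nearly maximum one in polynomial time [9]. The closest welfare result we know is due to Finster, Goldberg, Lock, and Tullii [10]. They show that a different negotiation protocol can cycle near equilibrium prices with a welfare loss bounded away from zero. Here the process converges almost surely, and the fraction of welfare lost tends to one. Our proofs use standard drift arguments [11] and the fact that a successful proposal acts on prices like a step of the voter model [12].

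Section II fixes the notation and Section III constructs the markets. Sections IV and V prove the two theorems. Section VI interprets them, and Section VII concludes.

## II. PRELIMINARIES

### A. Definitions

A *market* consists of node classes $U$ and $V$, nonnegative rational weights $W$ on $U\times V$, and $B$-values. Two nodes are *neighbors* if their weight is positive. Throughout, $|U|=|V|=n$. A node $g$ has $B(g)$ copies, each with an aspiration and at most one partner. A copy with no partner is *free*. All weights and aspirations are nonnegative integer multiples of the *grid width* $\epsilon$.

| Symbol | Meaning |
|---|---|
| $\mathrm{OPT}$ | The maximum $B$-matching value |
| $w_t$ | The weight of the matching after $t$ iterations |
| $H$ | The horizon |
| $c,\ C$ | Positive absolute constants, which may change between occurrences |

The *welfare* $w_t$ is the quantity called the total feasible aspirations in [1].

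**Definition 1.** The **quoted copy** of a node is its free copy of least aspiration. If it has no free copy, the quoted copy is its copy of least aspiration. Ties are broken by any fixed rule.

**Definition 2** ([1]). An iteration of the **$B$-Matching Proposals dynamics** draws uniformly one of the $2n^2$ ordered pairs $(p,r)$ of nodes from opposite classes. The first applicable step below is performed.

1. If $p$ and $r$ are matched to each other, nothing changes.
2. If their quoted aspirations sum to strictly less than their weight, the pair **succeeds**. The two quoted copies leave any partners and match. The aspiration of the proposer's copy becomes the weight minus the receiver's aspiration.
3. Otherwise, if $p$ has a free copy of positive aspiration, it **concedes**: it lowers the least such aspiration by $\epsilon$.

**Definition 3.** A start is **admissible** if the matching is empty and no copy's aspiration exceeds the largest weight at its node. In the **over-aspiration start**, the matching is empty, every copy in $U$ has exactly that largest weight, and every copy in $V$ has aspiration zero.

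Up to the naming of the classes, the over-aspiration start is the one used by the centralized algorithm of [1]. From an admissible start, no aspiration ever exceeds the largest weight at its node.

### B. Drift inequalities

For a function $X$ of the state, let $\mathcal LX$ be the sum, over all $2n^2$ ordered pairs, of the change in $X$ that the pair would cause. The expected change in one iteration is $\mathcal LX/(2n^2)$.

Let $X\ge0$, and let $\tau\le H$ be a stopping time. We use two consequences of optional stopping. If $\mathcal LX_t\le -G_t$ for $t<\tau$, then

$$\mathbb E\sum_{t<\tau}G_t\le 2n^2X_0. \tag{1}$$

If the conditional expected change in $X$ is at most $a\ge0$ for $t<\tau$, then

$$\Pr\Big(\max_{t\le\tau}X_t\ge z\Big)\le \frac{X_0+aH}{z}. \tag{2}$$

## III. HUB MARKETS

Fix positive integers $m\ge100$, $d$, $h\le d$, $\beta$, $K$ and $L$, and let $n=5md$. A **hub market** is built as follows.

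1. There are $m$ **blocks**. Each has a set $S\subset U$ of $3d$ **small firms** and a set $T\subset V$ of $4d$ **workers**, all with $B$-value one. Every pair in $S\times T$ has weight $K\epsilon$.
2. There are $h$ **hubs** in $U$, each with $B$-value $\beta$. Every hub has weight $L\epsilon$ with every worker.
3. Optionally, there are $h$ **clients** in $V$. Their only neighbors are hubs, with weights at most $L\epsilon$.
4. Isolated nodes with $B$-value one bring each class to $n$ nodes. All remaining weights are zero.

A worker $v$ with aspiration $a$ has **price** $x_v=a/\epsilon$. A small firm $u$ with aspiration $a$ has **offer** $y_u=K-a/\epsilon$. A hub copy with aspiration $a$ has offer $L-a/\epsilon$, and the offer of a hub is that of its quoted copy. A worker is **held** if it is matched to a hub.

From any admissible start, the following facts hold by Definition 2.

- Prices and offers are nonnegative integers. A matched worker's price equals the offer of the copy it is matched to.
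- A worker and a neighbor that are not matched to each other succeed exactly when the offer exceeds the price. If the worker proposes, the price rises to the offer. If the neighbor proposes, the offer of its quoted copy falls to the price.
- A copy's offer rises only by a concession, and a price falls only by a concession. The change is one unit.
- A small firm or worker has at most $4d$ neighbors, so it belongs to at most $8d$ successful ordered pairs. If it is free and has positive aspiration, it concedes in at least $n-4d$ and at most $n$ ordered pairs.

We use the parameters

$$\xi=3000m,\qquad q=1+2/m,\qquad \gamma=1.1.$$

Note that $q\le\gamma$ and $(n-4d)(q-1)\ge9d$.

**Definition 4.** A small firm is **settled** if it is matched at offer zero. For a given block, $A$ is the number of unsettled small firms and $Y$ is the number of held workers. The block is **cheap** if at least $3.8d$ of its workers are unheld and have price below $\xi$.

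## IV. HUB MARKETS ANALYSIS

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. For every multiple $n\ge C$ of $500$, there are weights in $\{0,1/n,1\}$ on $n$ nodes per side and a distinguished node. Give this node any $B$-value $\beta\le cn$, and give all other nodes $B$-value one. Then $\beta\le\mathrm{OPT}\le\beta+1$. For every grid width $\epsilon\le n^{-2}$ and every horizon $Cn\le H\le e^{cn}$, the dynamics from the over-aspiration start satisfy*

$$c\le\frac1H\sum_{t<H}\mathbb E\,w_t\le C.$$

The proof has five steps, given in the subsections below. The blocks remain active, and their prices remain low. The activity frees held workers, while the low prices keep the hubs' offers low. The last step combines these facts. Propositions 1–4 hold for every hub market and every admissible start.

### A. A block does not settle

**Proposition 1.** *In each block, $\Pr(A_t<d/4\text{ for some }t\le H)\le(H+1)2^{-d/12}$.*

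*Proof.* Let $A^+$ be the number of small firms with positive offer. An iteration lowers $A$ by at most one. It does so only if such a firm proposes to a worker of price zero that is not matched to a settled firm. Exactly $3d-A$ workers are matched to settled firms, so at most $A^+(d+A)$ ordered pairs lower $A$.

If the partner of a settled firm proposes to a small firm with positive offer, the proposal succeeds at a positive price and $A$ rises by one. There are $A^+(3d-A)$ such pairs. Hence

$$\mathcal L\,2^{-A}\le 2^{-A}A^+\Big(d+A-\frac{3d-A}{2}\Big),$$

which is nonpositive when $A\le d/3$. When $A>d/3$, an iteration raises $2^{-A}$ by at most $2^{-d/3}$. Since $A_0=3d$, inequality (2) with $z=2^{-d/4}$ gives the claim. ∎

### B. A block stays cheap

**Proposition 2.** *Fix a block, and let $\Lambda\ge\xi$ satisfy $h\Lambda\le10^{-4}md$. Let $\sigma$ be a stopping time before which $Y\le d/100$ and all hub copies have offers at most $\Lambda$. Suppose the initial prices and offers in the block are at most $\Lambda_0$. Then, for every time $s\ge100n\Lambda_0$,*

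$$\Pr(\sigma>s\text{ and the block is not cheap at time }s)\le e^{-cd}.$$

*Proof.* We use a smoothed count of the nodes above a threshold that descends to $\xi$ at time $s$. Let $\lambda=1/(250m)$ and $\nu=1/(100n)$, so that $\lambda\xi=12$ and $n\lambda=d/50$. Define

$$f_t(z)=\frac{1}{1+e^{-\lambda(z-\xi-\nu(s-t))}},\qquad g_t=f_t(1-f_t).$$

Then $f_t'=\lambda g_t$ and $|g_t'|\le\lambda g_t$. At the state of time $t$, set

$$\Psi_t=1.02\sum_{u\in S}f_t(y_u)+\sum_{v\in T\text{ unheld}}f_t(x_v)+Yf_t(\Lambda).$$

Let $\rho$ be the minimum of $s$, $\sigma$ and the first time at which $\Psi_t>d/10$. Fix $t<\rho$, and write $f=f_{t+1}$ and $g=g_{t+1}$. At the state of time $t$, let

$$g_S=\sum_{u\in S}g(y_u),\qquad g_T=\sum_{v\in T\text{ unheld}}g(x_v),\qquad D=\sum_{u\in S,\,v\in T}\big(f(y_u)-f(x_v)\big)^+.$$

**1. Moving the threshold.** Replace $f_t$ by $f$ without changing the state, and call the resulting value $\Psi'$. Then $\Psi'\le e^{\lambda\nu}\Psi_t\le d/8$, and

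$$\Psi'-\Psi_t\le\frac{0.04\,n\lambda(g_S+g_T)}{2n^2}+\frac d{100}\big(f_{t+1}(\Lambda)-f_t(\Lambda)\big). \tag{3}$$

**2. Making a proposal.** Keep $f$ fixed and let $\kappa=1/500$. Suppose a pair changes $\Psi$ by at most $\Delta$, where $|\Delta|\le2$. It then multiplies $e^{\kappa\Psi}$ by at most $1+\kappa(\Delta+0.004|\Delta|)$. We sum $\Delta+0.004|\Delta|$ over the ordered pairs.

- *Successes of small firms.* If $y_u>x_v$, we can take $\Delta=-1.02(f(y_u)-f(x_v))$ when $u$ proposes and $\Delta=f(y_u)-f(x_v)$ when $v$ proposes. These bounds also cover a held $v$, since then $x_v\le\Lambda$. The total is at most $-0.01D$.
- *Concessions in the block.* A concession of $u$ has $\Delta=1.02\lambda e^{\lambda}g(y_u)$, and one of $v$ has $\Delta=-\lambda e^{-\lambda}g(x_v)$. Since $n-4d\ge0.992n$, the total is at most
$$n\lambda\Big(1.04\sum_{u\text{ free}}g(y_u)-0.98\sum_{v\text{ free}}g(x_v)+4df(0)\Big).$$
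The last term accounts for workers of price zero, which cannot concede. A matched small firm has the same value of $g$ as its partner. The total is therefore at most $n\lambda(1.04g_S-0.98g_T+4df(0))$.
- *Successes between hubs and workers of the block.* There are at most $8dh$ such pairs, and we can take $\Delta=f(\Lambda)$. The total is at most $9dhf(\Lambda)$.
- *All other pairs.* These can affect the block only by freeing a held worker, which does not raise $\Psi$. We take $\Delta=0$.

**3. Using the excess of workers.** Since $\Psi'\le d/8$ and $Y\le d/100$, at least $3.5d$ unheld workers satisfy $f(x_v)\le1/2$. The map $p\mapsto p(1-p)$ is $1$-Lipschitz on $[0,1]$ and increasing on $[0,1/2]$. So each such worker and each $u\in S$ satisfy

$$g(y_u)\le g(x_v)+\big(f(y_u)-f(x_v)\big)^+.$$

Summing gives $3.5d\,g_S\le3d\,g_T+D$. With $n\lambda=d/50$, this implies

$$n\lambda(1.08g_S-0.94g_T)-0.01D\le0.$$

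Combining this with (3) and point 2, the conditional expectation of $e^{\kappa\Psi_{t+1}}$ is at most $e^{\kappa(\Psi_t+\eta_t)}$, where

$$\eta_t=\frac{4nd\lambda f_{t+1}(0)+9dhf_{t+1}(\Lambda)}{2n^2}+\frac d{100}\big(f_{t+1}(\Lambda)-f_t(\Lambda)\big)\ge0.$$

**4. Summing the errors.** We have $f_t(z)\le\min\{1,e^{\lambda(z-\xi-\nu(s-t))}\}$. Comparing sums with integrals gives

$$\sum_{t\le s}f_t(0)\le\frac{2e^{-12}}{\lambda\nu},\qquad \sum_{t\le s}f_t(\Lambda)\le1+\frac{\Lambda-\xi}{\nu}+\frac1{\lambda\nu}\le\frac{\Lambda}{\nu}.$$

Since $\nu s\ge\Lambda_0$ and $Y_0=0$, we also have $\Psi_0\le8de^{-12}$. Thus

$$\Psi_0+\sum_{t<s}\eta_t\le408de^{-12}+\frac{90h\Lambda}{m}+\frac d{100}\le\frac d{40}.$$

Optional stopping gives $\mathbb E\,e^{\kappa\Psi_\rho}\le e^{\kappa d/40}$, so $\Pr(\Psi_\rho>d/10)\le e^{-cd}$.

If $\sigma>s$ and $\Psi_\rho\le d/10$, then $\rho=s$. Every worker that is held or has price at least $\xi$ contributes at least $1/2$ to $\Psi_s$. There are then at most $d/5$ such workers, so the block is cheap. ∎

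### C. An active block frees its held workers

Fix a block. Let $\mathcal L^\circ$ be the part of $\mathcal L$ that comes from ordered pairs with at least one node in the block, and let

$$Q=\sum_{v\in T\text{ free}}q^{-x_v}.$$

The next proposition gives a potential that controls the remaining lifetime of a hub's match.

**Proposition 3.** *For each integer $0\le\ell<K$ there is a function $R_\ell$ of the state with the following properties.*

1. *$10^5q^{\ell+1}\le R_\ell\le2\cdot10^5q^{\ell+1}$.*
2. *In absolute value, a success changes $R_\ell$ by at most $Cq^{\ell+1}/d$ and a concession by at most $Cq^{\ell+1}/(md)$. A pair with no node in the block does not raise $R_\ell$.*
3. *Consider a match between a hub and a worker of the block at price at most $\ell$. Let its **charge** be $R_\ell$ while the match lasts and zero once it is dissolved. If $A\ge d/4$, then $\mathcal L^\circ(\text{charge})\le-Q$.*

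*Proof.* Within the block, let $Z_0$ be the number of free workers of price zero, $Z$ the number of settled firms, and $F$ the number of free small firms. Let $N$ be the number of free small firms with offer above $\ell$, and put

$$P=\sum_{u\in S\text{ free}}q^{\min\{y_u,\ell+1\}}.$$

An unsettled firm is free or has a positive offer. So $A\ge d/4$ implies $A^+\ge d/4-F$. In that case we claim that

$$\begin{aligned}
\mathcal L^\circ Q&\ge dQ-9dZ_0,\\
\mathcal L^\circ Z&\ge \tfrac d4Z_0-4dF-8dZ,\\
\mathcal L^\circ F&\ge \tfrac d2Z-14dF,\\
\mathcal L^\circ P&\ge dF-9dq^{\ell+1}N.
\end{aligned}$$

We count gains and losses separately.

- The term of a free worker with positive price gains at least $9dq^{-x_v}$ from concessions and loses at most $8dq^{-x_v}$ from successes. The term of a free worker with price zero loses at most $8d$. Newly freed workers only add to $Q$.
- A small firm with positive offer becomes settled by proposing to a free worker of price zero. This gives $A^+Z_0\ge dZ_0/4-4dF$ gains for $Z$. A settled firm loses its status only when its partner is in a successful pair, which gives at most $8dZ$ losses.
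- A small firm with positive offer and the partner of a settled firm succeed in either order, and this frees the settled firm. This gives $2A^+Z\ge dZ/2-6dF$ gains for $F$. There are at most $8dF$ losses.
- The term of a free small firm with $y_u\le\ell<K$ has net gain at least $(9d-8d)q^{y_u}\ge d$. For $y_u>\ell$, the net gain is at least $-8dq^{\ell+1}\ge d-9dq^{\ell+1}$. Newly freed firms only add to $P$.

Let $\Gamma=Q+36Z+576F+8208P$. The terms in $Z_0$, $Z$ and $F$ cancel, leaving

$$\mathcal L^\circ\Gamma\ge dQ-10^5dq^{\ell+1}N.$$

In every state, $0\le\Gamma\le10^5dq^{\ell+1}$. Define $R_\ell=2\cdot10^5q^{\ell+1}-\Gamma/d$, which gives property 1.

A success affects at most four nodes. A concession multiplies at most one term of $Q$ or $P$ by $q$. A pair outside the block can only free a held worker, which raises $\Gamma$. This gives property 2.

Finally, each of the $N$ firms counted above dissolves the given match by meeting its worker, in either order. Hence

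$$\mathcal L^\circ(\text{charge})\le\mathcal L^\circ R_\ell-2N\cdot10^5q^{\ell+1}\le-Q. \qquad ∎$$

### D. Cheap blocks keep a hub's offers low

**Proposition 4.** *Fix a hub and a cap $\Lambda\ge\xi$. Let $y$ be the hub's offer, let $y_1,\dots,y_\beta$ be the offers of its copies, and put*

$$\Phi=\sum_{k=1}^{\beta}\big(\gamma^{\min\{y_k,\Lambda\}}-1\big).$$

*If all blocks are cheap, then $\mathcal L\Phi\le n\big(\gamma^\xi-\tfrac12\gamma^{\min\{y,\Lambda\}}\big)$.*

*Proof.* Write $z=\min\{y,\Lambda\}$. Only the hub's own concessions raise $\Phi$, and there are at most $n$ such pairs. A conceding copy is free, so its offer is at most $y$. Each concession therefore adds at most $0.1\gamma^z$.

Suppose $y\ge\xi$. At least $3.8md\ge0.6n$ workers are unheld and have price below $\xi$. A proposal by the hub to any of them succeeds and lowers $\Phi$ by at least $\gamma^z-\gamma^\xi$. Thus

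$$\mathcal L\Phi\le0.1n\gamma^z-0.6n(\gamma^z-\gamma^\xi).$$

This also holds when $y<\xi$, because then $\gamma^z-\gamma^\xi<0$. The claim follows. ∎

The bound does not depend on $\beta$. This is where conceding on one copy at a time matters.

### E. A single hub keeps a bounded number of workers on average

*Proof of Theorem 1.* Take $m=100$, $d=n/500$, one hub and no clients. Let $K=1/(n\epsilon)\ge n$ and $L=1/\epsilon$, so the positive weights are $1/n$ and $1$. Choose $c$ small enough that $\beta\le d/100$.

The small firms together produce welfare at most $300d/n<1$. Hence $\beta\le\mathrm{OPT}\le\beta+1$. If $\bar Y_t$ is the total number of held workers, then also

$$\bar Y_t\le w_t\le\bar Y_t+1.$$

At the over-aspiration start, all prices and offers are zero. Since $m$ is fixed, $\xi$ is an absolute constant.

**1. The stopping time.** Let $\Lambda=\lfloor d/100\rfloor$. For large $n$ we have $\xi\le\Lambda<K$. Let $\sigma$ be the first time at which a hub copy has offer $\Lambda$. Let $\tau$ be the minimum of $H$, $\sigma$ and the first time at which some block has $A<d/4$ or is not cheap.

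Proposition 4 and (2) give $\Pr(\sigma=\tau)\le H\gamma^\xi/(\gamma^\Lambda-1)$. Proposition 2 applies with $\Lambda_0=0$, since $Y\le\beta\le d/100$ always holds. Together with Proposition 1 and a union bound over blocks and times, these give $\Pr(\tau<H)\le CHe^{-c'n}$ for an absolute $c'>0$. Taking $c\le c'/2$ and $n$ large, we obtain

$$\Pr(\tau<H)\le1/n. \tag{4}$$

**2. The upper bound.** Let $y(t)$ be the hub's offer at time $t$. Since $\Phi_0=0$, Proposition 4 and (1) give

$$\mathbb E\sum_{t<\tau}\gamma^{y(t)}\le2\gamma^\xi H. \tag{5}$$

Give each match between the hub and a worker $v$ the charge $R_{x_v}$ of that worker's block. The price $x_v$ is constant while the match lasts, and it is below $K$ up to time $\tau$. Let $\Xi$ be the sum of the charges.

Before $\tau$, every block has at least $0.8d$ free workers of price below $\xi$, so $Q\ge0.8dq^{-\xi}\ge cn$. At most $2n$ ordered pairs give the hub a new match. Its price is at most $y(t)$, so its charge is at most $C\gamma^{y(t)}$. By Proposition 3,

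$$\mathcal L\Xi_t\le-cn\bar Y_t+Cn\gamma^{y(t)}\qquad(t<\tau).$$

Since $\Xi_0=0$, inequalities (1) and (5) give $\mathbb E\sum_{t<\tau}\bar Y_t\le CH$. By (4), the times $\tau\le t<H$ add at most $\beta H/n\le H$ in expectation. This proves the upper bound.

**3. The lower bound.** Let $\chi=\min\{y,\xi\}$ if $\bar Y=0$, and $\chi=\xi+1$ otherwise. Fix $t<\tau$.

Suppose $\bar Y=0$. Then no pair lowers $\chi$. If $y<\xi$, each of the hub's $n$ proposals either succeeds or raises $y$, and so raises $\chi$ by at least one. If $y\ge\xi$, at least $0.6n$ of them succeed and raise $\chi$ by one.

Suppose $\bar Y\ge1$. Then $\chi$ falls only if the hub has exactly one worker and a small firm takes it. At most $8d$ pairs do so.

In both cases $\mathcal L\chi\ge n/2-Cn\bar Y$. Applying (1) to $\xi+1-\chi$ gives

$$C\,\mathbb E\sum_{t<\tau}\bar Y_t\ge\tfrac12\mathbb E\tau-2n(\xi+1).$$

By (4), $\mathbb E\tau\ge H/2$. The right side is therefore at least $H/8$ when $H\ge16(\xi+1)n$. ∎

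## V. CHANGING THE INITIAL ASPIRATIONS

Theorem 1 allows every fine grid but fixes the start. The next theorem fixes the grid and allows every admissible start. It also bounds the best matching seen during the run.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all integers $\beta\ge1$ and $H\ge2$, there is a market with $n\le C\beta^2$ nodes per side, $B$-values in $\{1,\beta\}$, and integer weights whose positive values are within a factor of four of each other. For $\epsilon=1$ and every admissible start, the dynamics on this market satisfy*

$$\mathbb E\max_{t\le H}w_t\le\frac{C\log H}{\beta}\,\mathrm{OPT}.$$

*Proof.* Let $m=\max\{100,\lceil\log H\rceil\}$. If $\beta<m$, the bound holds for a market with a single edge once $C$ is large. So assume $\beta\ge m$, and take the hub market with

$$h=\lceil\beta^2/m\rceil,\qquad d=C_0h,\qquad L=3\xi,\qquad K=3\xi+1.$$

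Here $C_0\ge10^8$ is an absolute integer chosen below. Include $h$ clients with $B$-value $\beta$. Join them to the hubs by a $\beta$-regular bipartite graph with edges of weight $\xi$, which is possible since $h\ge\beta$. Then

$$\beta^2\le n\le10C_0\beta^2,\qquad \mathrm{OPT}\ge\xi\beta h.$$

All prices and offers are always at most $K$, and $q^K\le e^{2K/m}\le C$. In points 1 and 2, the constants $c$ and $C$ do not depend on $C_0$.

**1. The hubs hold few workers.** Fix a block. Give every hub match in it the charge $R_L$, so that the total charge is $\Xi=YR_L$. Let $r=2\cdot10^5q^{L+1}\le C$. Then $r/2\le R_L\le r$.

Suppose $A\ge d/4$ and $Y\le d/100$. At least $d/2$ workers are free, so $Q\ge cd$. At most $8dh$ pairs create a hub match in the block. Proposition 3 gives

$$\mathcal L^\circ\Xi\le-cdY+8dhr.$$

For large $C_0$, this is at most $-cd^2$ whenever $Y\ge d/1000$.

At most $32d^2$ pairs that meet the block succeed, and each changes $\Xi$ by at most $C$. At most $7dn$ pairs cause a concession in the block, and each changes $\Xi$ by at most $C/m$. The squares of these changes sum to at most $Cd^2$, and no other pair raises $\Xi$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we find an absolute $\alpha>0$ such that $\mathcal Le^{\alpha\Xi}\le0$ whenever $A\ge d/4$ and $d/1000\le Y\le d/100$.

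If $Y<d/1000$, the next value of $\Xi$ is at most $dr/500$. If $Y>d/100$, then $\Xi\ge dr/200$. Apply (2) to $e^{\alpha\Xi}$, stopped when $A<d/4$ or $Y>d/100$, with $a=e^{\alpha dr/500}$ and $z=e^{\alpha dr/200}$. Together with Proposition 1, this gives

$$\Pr(Y_t>d/100\text{ for some }t\le H)\le CHe^{-cd}.$$

**2. The blocks become cheap and stay cheap.** Let $\sigma$ be the first time at which some block has $Y>d/100$. Since $hL=9000mh\le10^{-4}md$, Proposition 2 applies with $\Lambda=L$ and $\Lambda_0=K$.

Put $t_0=100nK$. Let $\tau$ be the minimum of $H$, $\sigma$ and the first time $t\ge t_0$ at which some block is not cheap. A union bound gives $\Pr(\tau<H)\le CmHe^{-cd}$. We have $m\le\beta$, $H\le e^\beta$ and $d\ge C_0\beta$. We can therefore fix $C_0$ so that

$$\Pr(\tau<H)\le1/\beta. \tag{6}$$

**3. Few matches with clients ever form.** A hub can succeed with a client only if its quoted aspiration is below $\xi$, that is, only if its offer exceeds $2\xi$.

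Apply Proposition 4 with cap $2\xi$, so that $\Phi\le\beta\gamma^{2\xi}$, and use (1) from time $t_0$. For each hub, the expected number of times $t_0\le t<\tau$ at which its offer exceeds $2\xi$ is at most

$$4n\beta+2H\gamma^{-\xi}\le4n\beta+2.$$

There are $t_0\le Cn\beta$ earlier times. At any one time, the hub is drawn together with a neighboring client with probability $\beta/n^2$. So its expected number of successes with clients before $\tau$ is at most $C\beta^2/n\le C$.

**4. The welfare.** Matches that contain a worker have total weight at most $4mdK\le Cm\xi h$ at all times. On the event $\tau=H$, every client match present at a time $t\le H$ is counted in point 3. Using (6) for the complementary event,

$$\mathbb E\max_{t\le H}w_t\le Cm\xi h+C\xi h+\frac{\mathrm{OPT}}{\beta}\le\frac{Cm}{\beta}\,\mathrm{OPT}.$$

Since $m\le C\log H$, the theorem follows. ∎

## VI. ILLUSTRATION

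The market of Theorem 1 can be read as a task assignment problem. The tasks are divided among one hundred sites. Each site has three simple robots for every four tasks, and a simple robot earns $1/n$ from one local task. One accurate robot can serve $\beta$ tasks anywhere and earns $1$ from each.

This instance is easy in two ways.

- Every site has more tasks than its simple robots and the accurate robot can serve together. So every maximal $B$-matching of positive-weight edges fills all robots and is optimal.
- Any such matching, together with the over-aspiration values, is a copies-core solution in the sense of [1]. The agents therefore begin with core aspirations and only need to form the matches.

Nevertheless, the accurate robot serves a bounded number of tasks on average, whatever its capacity $\beta\le cn$. At $\beta=\lfloor cn\rfloor$ the relative welfare is $\Theta(1/n)$ over an exponentially long horizon. Large numbers are not the cause: for $\epsilon=n^{-2}$, every weight is at most $n^2$ grid steps.

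Theorem 2 covers a supervisor who chooses any admissible start and records the best matching seen. Fix a target fraction $\eta\in(0,1)$, take $\beta$ large, and let $H=\lfloor e^{\eta\beta/(10C)}\rfloor$. By Markov's inequality, with probability at least $0.9$ the welfare stays below $\eta\,\mathrm{OPT}$ for all $H=e^{\Omega(\sqrt n)}$ iterations.

Both results are asymptotic, and their constants are very large. They do not conflict with the simulations in [1], which use small random instances.

## VII. CONCLUSION

We studied the welfare of the $B$-Matching Proposals dynamics before convergence. On every sufficiently fine grid, a market with one node of $B$-value $\beta\le cn$ can keep the average welfare from the over-aspiration start at a $\Theta(1/\beta)$ fraction of the optimum for exponential time. On the unit grid, a second market limits the fraction to $O(\log H/\beta)$ over a horizon $H$ from every admissible start.

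We have not proved that a fraction of order $1/\beta$ is secured in every market, and we leave this open even for $\beta=1$. Proposition 4 also suggests a change to the rule, since its bound relies on only one copy conceding after a failed proposal. It would be useful to know whether conceding on all free copies at once gives a welfare guarantee that is independent of the $B$-values.
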